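# Computable convergence bounds for Markov chains without strong aperiodicity, and their optimality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Meyn and Tweedie found computable constants $R$ and $\rho$ in the inequality

$$\sup_{|f|\le V}|P^nf(x)-\pi(f)|\le RV(x)\rho^n$$

for strongly aperiodic chains with geometric drift to a one-step small set. We remove the need for strong aperiodicity and for one-step minorization, without assuming reversibility or that the set is large.

Suppose that $PV\le\lambda V$ off a set $C$. Suppose also that, from each point of $C$, a fixed average of $P^{m-w},\dots,P^m$ dominates $\varepsilon\nu$, the laws $P^k$ and $P^{k+1}$ share mass $\delta$, and $P^jV\le K$ for $1\le j\le\ell=\max(m,k+1)$, where $K\ge2$. We show that one may take $R=41K/(1-\lambda^\ell)$ and $\rho=2^{-1/(420T)}$, where

$$T=\frac{m+N}{\varepsilon}+\frac{(N+w)^2(k+N)}{\delta},\qquad N=1+\frac{1+\log K}{\log(1/\lambda)}.$$

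If $\lambda\ge1/2$ and $\varepsilon,\delta\le1/8$, neither $T$ nor $R$ can be improved by more than an absolute factor. For drift to a strongly aperiodic atom, as $\lambda\uparrow1$ with the other constants fixed, we also find the exact limit of the worst-case total variation distance. It is the distance from equilibrium of Brownian motion on a circle.

KEYWORDS: geometric ergodicity, drift conditions, petite sets, zero-two law, mixing times, renewal theory

## 1 Bounds for Aperiodic Chains

Consider a Markov chain $\Phi=\{\Phi_n:n\in\mathbb Z_+\}$ on a measurable space $\mathsf X$, with kernel $P$ and natural filtration $\{\mathcal F_n\}$. We use the notation of [9]. In particular $\sigma_A=\inf\{n\ge0:\Phi_n\in A\}$ and $\tau_A=\inf\{n\ge1:\Phi_n\in A\}$. For $V:\mathsf X\to[1,\infty)$, a signed measure $\mu$ and an invariant probability $\pi$, put

$$\|\mu\|=\sup_{|f|\le1}|\mu(f)|,\qquad \|\mu\|_V=\sup_{|f|\le V}|\mu(f)|,\qquad |||P^n-\Pi|||_V=\sup_x\frac{\|P^n(x,\cdot)-\pi\|_V}{V(x)}.$$

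Suppose that a $\psi$-irreducible aperiodic chain satisfies

$$PV\le\lambda V+b\mathbb 1_C \tag{1}$$

with $\lambda<1$ and $C$ petite. By [9, Theorem 16.0.1] there are then $R<\infty$ and $\rho<1$ with

$$|||P^n-\Pi|||_V\le R\rho^n,\qquad n\in\mathbb Z_+. \tag{2}$$

We wish to compute $R$ and $\rho$ for every such chain, and to know how far the values can be improved. We describe the chain through three conditions on a non-empty set $C$.

**(M)** There are integers $0\le w<m$, a probability vector $(a_{m-w},\dots,a_m)$, a probability measure $\nu$ and $\varepsilon\in(0,1]$ with

$$\sum_{j=m-w}^m a_jP^j(x,\cdot)\ge\varepsilon\nu(\cdot),\qquad x\in C.$$

**(A)** There are an integer $k\ge0$ and $\delta\in(0,1]$ with

$$\|P^k(x,\cdot)-P^{k+1}(x,\cdot)\|\le2(1-\delta),\qquad x\in C.$$

**(D)** There are a measurable $V:\mathsf X\to[1,\infty)$, constants $\lambda\in(0,1)$ and $K\ge2$, and an integer $\ell\ge1$ with

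$$PV\le\lambda V\ \text{ off }C,\qquad P^jV\le K\ \text{ on }C\quad(1\le j\le\ell).$$

Condition (M) says that $C$ is petite, and the case $w=0$ is that of an $m$-step small set. Condition (A) measures aperiodicity by the quantity appearing in the zero-two law of Ornstein and Sucheston [11]. If (1) holds and $V\le \mathrm v_C$ on $C$, then iteration gives (D) for any $\ell$, with

$$K=\max\{2,\ \lambda\mathrm v_C+b\min(\ell,(1-\lambda)^{-1})\}. \tag{3}$$

No generality is lost in these conditions. In (1) we can make $V$ bounded on $C$ by replacing $C$ with $C\cap\{V\le2b/(1-\lambda)\}$ and $\lambda$ with $(1+\lambda)/2$. For a $\psi$-irreducible aperiodic chain petite sets are small [9, Theorem 5.5.7], which gives (M). Then (2) gives (A), with $\delta=1/2$, for large $k$.

The first computable version of (2) is due to Meyn and Tweedie [10]. Their Theorem 2.1 treats an atom and involves a renewal quantity $\zeta_\alpha$. Their Theorems 2.2 and 2.3 make it explicit under strong aperiodicity, and their treatment of general aperiodic chains leaves some constants undetermined. Later work has followed four main routes.

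Firstly, Baxendale [1] and Bednorz [2] sharpened the renewal argument. These are the results closest to ours. Both need one-step minorization and strong aperiodicity, and both have prefactors that grow like a power of $(1-\lambda)^{-1}$, even in total variation. Hervé and Ledoux [5] describe the rate through an equation that involves the whole kernel.

Secondly, the coupling method of Rosenthal [14] and the contraction method of Hairer and Mattingly [4] give simple bounds. They require minorization on a sublevel set of $V$ whose height is of order $b/(1-\lambda)$. This set may be much larger than $C$, and no constants for it are supplied by (M).

Thirdly, much better bounds hold for reversible chains with non-negative spectrum [1], and Jerison [6] extends these to $m$-step small sets. Qin and Hobert [12] show that the one-step reversible bound is nearly optimal.

Finally, one can avoid periodicity by averaging $P^n$ over time, as in the shift-coupling bounds of Roberts and Rosenthal [13]. Without averaging, Korepanov, Kosloff and Melbourne [7] obtain explicit constants for aperiodic Young towers, at a cost exponential in the scale of the return time.

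We know of no earlier bound for general aperiodic chains that is polynomial in the data of (M), (A) and (D). Section 2 states such a bound, with matching lower bounds in the range given in the abstract, and an exact limit for strongly aperiodic atoms. Sections 3–7 contain the proofs. Section 8 specializes the bound to the settings of [10].

## 2 Computable Bounds and Their Optimality

Given the constants in (M), (A) and (D), put

$$\kappa=\log\frac1\lambda,\qquad N=1+\frac{1+\log K}{\kappa},\qquad B=\frac K{1-\lambda^\ell},$$

$$T=\frac{m+N}{\varepsilon}+\frac{(N+w)^2(k+N)}{\delta}. \tag{4}$$

The number $N$ is the time scale of returns to $C$. Our main result needs no irreducibility assumption.

**Theorem 2.1** *Suppose that (M), (A) and (D) hold. With $N_L=N+L-1$, let*

$$S=\min_{1\le L\le\ell}\left[\sqrt{\frac{N_L\lceil m/L\rceil}{\varepsilon}}+(N_L+w)\sqrt{\frac{5N_L\lceil(k+1)/L\rceil}{\delta}}\,\right]^2, \tag{5}$$

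*where $L$ runs over integers, and let $\rho=2^{-1/(10S)}$. Then $P$ has a unique invariant probability $\pi$, with $\pi(V)\le B$, and for all $n\in\mathbb Z_+$ and $x\in\mathsf X$*

$$|||P^n-\Pi|||_V\le41B\rho^n,\qquad \|P^n(x,\cdot)-\pi\|\le\Big(5+\frac{V(x)}B\Big)\rho^n. \tag{6}$$

*If $\ell\ge\max(m,k+1)$, then $S\le42T$.*

In (4) the costs of minorization and of aperiodicity are added rather than multiplied, and each is linear in the reciprocal of its constant. In (6) the total variation prefactor is at most 6 whenever $V(x)\le B$. Thus $S$ bounds the mixing time from such states, with no logarithmic loss.

The dependence on all the parameters is simultaneously of the right order.

**Theorem 2.2** *Let $\lambda\in[1/2,1)$, $K\ge2$ and $\varepsilon,\delta\in(0,1/8]$. Let $0\le w<m$, $k\ge0$ and $\ell\ge1$ be any integers.*

(i) *There is a finite chain satisfying (M), (A) and (D) with these constants, and with $V\le K$, such that*

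$$\max_x\|P^n(x,\cdot)-\pi\|\ge\exp(-10^5n/T),\qquad n\in\mathbb Z_+.$$

(ii) *If (2) holds with the same $R$ for all chains satisfying (M), (A) and (D) with these constants, then $R\ge B/2$.*

In this range, and for $\ell\ge\max(m,k+1)$, the best possible value of $1/\log(1/\rho)$ therefore lies between two absolute multiples of $T$.

Suppose instead that only a one-step bound $PV\le K_1$ on $C$ is known, with $K_1\ge2$. Then (D) holds for $\ell=\max(m,k+1)$ with $K=\ell K_1$. The upper and lower bounds for this class agree up to an absolute multiple of $(1+\log\ell/\log K_1)^3$.

We claim no optimality when $PV$ is close to 1 on $C$, where Theorem 2.1 must be used with $K=2$. In that regime, and for particular numerical values, the rates in [1, 2, 10] can be better when their hypotheses hold.

In the setting of [10, Theorems 2.1 and 2.2] we can remove the absolute factors altogether as $\lambda\uparrow1$. An atom is a set $\alpha$ on which $P(x,\cdot)$ does not depend on $x$. Let $\mathcal A(\lambda,b,\delta)$ be the class of pairs $(P,V)$ having an atom $\alpha$ with

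$$PV\le\lambda V+b\mathbb 1_\alpha,\qquad P(\alpha,\alpha)\ge\delta. \tag{7}$$

Define

$$\Theta(t)=\int_0^1\Big|2\sum_{j\ge1}e^{-j^2t}\cos(2\pi jy)\Big|\,dy,\qquad t>0.$$

This is the distance in $\|\cdot\|$ between the uniform law on $\mathbb R/\mathbb Z$ and a normal law of variance $t/(2\pi^2)$ reduced modulo 1. It is continuous and non-increasing in $t$.

**Theorem 2.3** *Fix $b>0$ and $\delta\in(0,1)$, and put*

$$\Lambda=\max_{0<q\le1-\delta}\frac{q^2\log^3(1+b/q)}{1-q},\qquad T_*=\frac{\Lambda}{2\pi^2\kappa^3}.$$

*Then for every $t>0$*

$$\lim_{\lambda\uparrow1}\ \sup_{\mathcal A(\lambda,b,\delta)}\ \sup_x\frac{\|P^{\lfloor tT_*\rfloor}(x,\cdot)-\pi\|}{V(x)}=\Theta(t).$$

The extremal chain is a cycle with a pause at one point. Baxendale [1, Section 3.1] computed its slow eigenvalue, and Jerison [6, Section 1.6] gave a diffusion heuristic for it. The main content of Theorem 2.3 is that no chain in the class is asymptotically slower, at any time on this scale. The limit is not accompanied by an error estimate.

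## 3 Bounding variances along a path

In Sections 3–5 we assume (M), (A) and (D). We begin with two standard consequences of drift.

**Lemma 3.1** (i) $\mathsf E_x[\lambda^{-\sigma_C}]\le V(x)$. *Hence $\mathsf P_x(\sigma_C\ge j)\le V(x)\lambda^j$ and $\mathsf E_x[\sigma_C]\le\kappa^{-1}\log V(x)$.*

(ii) $P^nV\le\lambda^nV+B$ *for all $n\in\mathbb Z_+$.*

PROOF The process $\lambda^{-(n\wedge\sigma_C)}V(\Phi_{n\wedge\sigma_C})$ is a supermartingale and $V\ge1$. This gives (i), using the inequalities of Markov and Jensen. For $1\le j\le\ell$,

$$P^jV(x)=\mathsf E_x[V(\Phi_j);\sigma_C\ge j]+\mathsf E_x[P^{j-\sigma_C}V(\Phi_{\sigma_C});\sigma_C<j]\le\lambda^jV(x)+K.$$

Iterating in blocks of length $\ell$ gives (ii). □

Now fix a real measurable $f$ with $|f|\le1$, and write

$$f_r=P^rf,\qquad \Delta_r=|f_{r+1}-f_r|,\qquad v_j(r,x)=P^j(f_r^2)(x)-f_{r+j}(x)^2.$$

Thus $v_j(r,x)$ is the variance of $f_r$ under $P^j(x,\cdot)$. Both (A) and (M) give lower bounds on these variances.

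**Lemma 3.2** *Let $x\in C$. For $r\ge k$,*

$$\Delta_r(x)^2\le\frac{2(1-\delta)}{\delta}\big[v_k(r-k,x)+v_{k+1}(r-k,x)\big]. \tag{8}$$

*For $r\ge m$ and $j\ge0$,*

$$|f_{r+j}(x)-\nu(f_{r-m})|\le\sum_{u=r-w}^{r+j-1}\Delta_u(x)+\Big[\frac1\varepsilon\sum_la_lv_l(r-m,x)\Big]^{1/2}. \tag{9}$$

PROOF If $\delta=1$, both sides of (8) vanish. Otherwise (A) provides a probability $\omega$ such that each of $\mu=P^k(x,\cdot)$ and $\mu=P^{k+1}(x,\cdot)$ has the form $\delta\omega+(1-\delta)\omega'$, with $\omega'$ a probability. For bounded $g$,

$$\mathrm{Var}_\mu(g)\ge\delta(1-\delta)[\omega(g)-\omega'(g)]^2=\frac\delta{1-\delta}[\omega(g)-\mu(g)]^2.$$

Take $g=f_{r-k}$. The two values of $\mu(g)$ are $f_r(x)$ and $f_{r+1}(x)$, and (8) follows.

For (9), let $I$ be the smallest interval containing $f_u(x)$ for $r-w\le u\le r+j$. Its length is at most the first term on the right of (9). The function $\phi(y)=\mathrm{dist}(y,I)^2$ is convex and non-negative, and $f_{r-m+l}(x)\in I$ for $m-w\le l\le m$. By Jensen's inequality and (M),

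$$\varepsilon\,\phi(\nu(f_{r-m}))\le\sum_la_lP^l(\phi\circ f_{r-m})(x)\le\sum_la_lv_l(r-m,x).\qquad\square$$

In the other direction, only a bounded amount of variance is available along a path. The identity behind this is familiar from $L^2$ methods [3]; here we use it without stationarity, at visits to $C$. Fix an integer $L\ge1$ and define

$$\sigma_0=\sigma_C,\qquad\sigma_{i+1}=\inf\{t\ge\sigma_i+L:\Phi_t\in C\}.$$

These times are almost surely finite by Lemma 3.1.

**Lemma 3.3** *For all $x\in\mathsf X$ and $s,j\in\mathbb Z_+$,*

$$\mathsf E_x\Big[\sum_{i:\sigma_i\le s}v_j(s-\sigma_i,\Phi_{\sigma_i})\Big]\le\lceil j/L\rceil.$$

PROOF The martingale $M_t=f_{s+j-t}(\Phi_t)$, $0\le t\le s+j$, is bounded by 1, so $\mathsf E_x\sum_t(M_{t+1}-M_t)^2\le1$. On $\{\sigma_i\le s\}$,

$$v_j(s-\sigma_i,\Phi_{\sigma_i})=\mathsf E_x\Big[\sum_{t=\sigma_i}^{\sigma_i+j-1}(M_{t+1}-M_t)^2\ \Big|\ \mathcal F_{\sigma_i}\Big].$$

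The $\sigma_i$ are at least $L$ apart, so each $t$ occurs in at most $\lceil j/L\rceil$ of these sums. □

## 4 Bounding the distance to an averaged law

The key estimate compares the law of the chain at a single time with a time average of the chain started from $\nu$. Put $g_i=\sigma_{i+1}-\sigma_i$.

**Proposition 4.1** *Suppose that $\mathsf P_x(g_i>j\mid\mathcal F_{\sigma_i})\le G(j)$ for all $x$ and all $i,j\ge0$. Put*

$$G_0=\sum_{j\ge0}G(j),\qquad G_2=\sum_{j\ge0}(j+w)^2G(j),$$

$$S_G=\Big[\sqrt{G_0\lceil m/L\rceil/\varepsilon}+\sqrt{5G_2\lceil(k+1)/L\rceil/\delta}\,\Big]^2.$$

*Then for $n\ge1$, with $\bar\nu_n=n^{-1}\sum_{r=k+1}^{k+n}\nu P^r$,*

$$\|P^{n+m+k}(x,\cdot)-\bar\nu_n\|\le\sqrt{\frac{S_G}{n}}+\frac{2\log V(x)}{\kappa n}. \tag{10}$$

PROOF Let $s=n+m+k$, $M_t=f_{s-t}(\Phi_t)$ and $\gamma_t=\nu(f_{s-t-m})$. Since $M$ is a martingale,

$$n[f_s(x)-\bar\nu_n(f)]=\mathsf E_x\sum_{t=0}^{n-1}(M_t-\gamma_t).$$

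By Lemma 3.1, the terms with $t<\sigma_0$ contribute at most $2\kappa^{-1}\log V(x)$ in absolute value. The remaining times are $t=\sigma_i+j$, where $(i,j)$ ranges over

$$\mathcal I=\{(i,j):0\le j<g_i,\ \sigma_i+j<n\}.$$

This set has at most $n$ elements. We split each remaining term as $(M_t-M_{\sigma_i})+(M_{\sigma_i}-\gamma_t)$.

Consider the first parts. The event $\{\sigma_i<t<\sigma_{i+1}\}$ belongs to $\mathcal F_t$, so optional stopping allows us to replace $M_t$ on this event by $M_{\sigma_{i+1}\wedge n}$. Hence

$$\Big|\mathsf E_x\sum_{\mathcal I}(M_{\sigma_i+j}-M_{\sigma_i})\Big|\le\mathsf E_x\sum_{i:\sigma_i<n}(g_i-1)|M_{\sigma_{i+1}\wedge n}-M_{\sigma_i}|\le\sqrt{nG_2}. \tag{11}$$

The last step is the Cauchy–Schwarz inequality. The squared increments of $M$ have total expectation at most 1, there are at most $n$ terms, and

$$\mathsf E_x[(g_i-1)^2\mid\mathcal F_{\sigma_i}]\le\sum_{j\ge1}(2j-1)G(j)\le G_2.$$

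For the second parts, suppose that $\sigma_i+j<n$ and apply (9) at $\Phi_{\sigma_i}$ with $r=s-\sigma_i-j>m+k$. This gives $|M_{\sigma_i}-\gamma_{\sigma_i+j}|\le Y_{ij}+Z_{ij}$, where

$$Y_{ij}=\sum_{u=1}^{j+w}\Delta_{s-u-\sigma_i}(\Phi_{\sigma_i}),\qquad Z_{ij}=\Big[\frac1\varepsilon\sum_la_lv_l(s-j-m-\sigma_i,\Phi_{\sigma_i})\Big]^{1/2}.$$

Every subscript of $\Delta$ here exceeds $k$, so (8) applies. For each fixed $j$, Lemma 3.3 gives

$$\mathsf E_x\sum_{i:\sigma_i+j<n}Z_{ij}^2\le\frac{\lceil m/L\rceil}\varepsilon.$$

Similarly the Cauchy–Schwarz inequality in $u$, followed by (8) and Lemma 3.3 for each $u$, gives

$$\mathsf E_x\sum_{i:\sigma_i+j<n}Y_{ij}^2\le(j+w)^2\,\frac{4(1-\delta)}\delta\Big\lceil\frac{k+1}L\Big\rceil.$$

Both $Y_{ij}$ and $Z_{ij}$ are $\mathcal F_{\sigma_i}$-measurable. Restricting these sums to $g_i>j$ therefore multiplies the bounds by $G(j)$. Summing over $j$ and using $|\mathcal I|\le n$, we find

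$$\mathsf E_x\sum_{\mathcal I}(Y_{ij}+Z_{ij})\le\sqrt{\frac{nG_0\lceil m/L\rceil}{\varepsilon}}+2\sqrt{\frac{1-\delta}\delta}\sqrt{nG_2\Big\lceil\frac{k+1}L\Big\rceil}. \tag{12}$$

Now add (11) and (12), and use $1+2\sqrt{(1-\delta)/\delta}\le\sqrt{5/\delta}$. Dividing by $n$ and taking the supremum over $f$ gives (10). □

The drift condition supplies a suitable $G$.

**Proposition 4.2** *If $L\le\ell$, then Proposition 4.1 applies with $G(j)=\min(1,K\lambda^{j+1-L})$, and*

$$G_0\le N_L,\qquad G_2\le N_L(N_L+w)^2.$$

PROOF For $j<L$ we have $G(j)=1$. For $j\ge L$, apply Lemma 3.1(i) at time $\sigma_i+L$ and use $P^LV\le K$ on $C$.

Put $c=1/\kappa$ and $d=L+c\log K$, so that $c+d=N_L$ and $d\ge c/2$. For $y\in[j,j+1]$ we have $G(j)\le\min(1,e^{-(y-d)/c})$. The integrals over $[0,\infty)$ of this last function against $1$, $2y$ and $y^2$ are

$$d+c,\qquad d^2+2cd+2c^2,\qquad d^3/3+cd^2+2c^2d+2c^3.$$

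Since $d\ge c/2$, these are at most $N_L$, $2N_L^2$ and $N_L^3$. Expanding $(y+w)^2$ completes the proof. □

## 5 Bounding the geometric rate

We pass from (10) to geometric decay by a contraction in a weighted norm, following Hairer and Mattingly [4].

**Proof of Theorem 2.1:** Choose $L$ attaining the minimum in (5). By Proposition 4.2, (10) holds with $S$ in place of $S_G$. Since $N_L\ge\max(N,L)$, we have $S\ge5N^3$ and $S\ge m+k+1$. Put $n_0=\lceil9S\rceil$ and $s=n_0+m+k$. Then $n_0\ge45N^3$ and $s\le10S$.

We have $(1-\lambda)^{-1}\le1+\kappa^{-1}\le N$, and so $\kappa^{-1}\log B\le N+N\log N\le N^2$. Also $\log V\le\log B+V/B$. Thus (10) yields

$$\|P^s(x,\cdot)-\bar\nu_{n_0}\|\le\frac13+\frac2{45}+\frac{2V(x)}{45B}.$$

Let $\xi$ be a signed measure with $\xi(\mathsf X)=0$ and $\|\xi\|_V<\infty$. The last display and Lemma 3.1(ii) give

$$\|\xi P^s\|\le\frac{17}{45}\|\xi\|+\frac2{45B}\|\xi\|_V,\qquad\|\xi P^s\|_V\le B\|\xi\|+\lambda^s\|\xi\|_V.$$

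Define $\|\xi\|_*=\|\xi\|+\|\xi\|_V/(9B)$. Since $\lambda^s\le e^{-45}$,

$$\|\xi P^s\|_*\le\frac{22}{45}\|\xi\|+\Big(\frac25+\lambda^s\Big)\frac{\|\xi\|_V}{9B}\le\frac12\|\xi\|_*.$$

The probabilities with finite $V$-moment form a complete metric space under this norm, so $P^s$ has a unique fixed point $\pi$ among them. As $\pi P$ is also fixed, $\pi$ is invariant. Lemma 3.1(ii) gives $\pi(V)\le B$.

For $0\le r<s$ we have $\|P^r(x,\cdot)-\pi\|_*\le2+(V(x)+2B)/(9B)$. Also $2^{-\lfloor n/s\rfloor}\le2\rho^n$. Therefore

$$\|P^n(x,\cdot)-\pi\|_*\le\frac{2(V(x)+20B)}{9B}\,\rho^n.$$

Since $B\ge2$, this gives both inequalities in (6). It also shows that there is no other invariant probability.

Finally, if $\ell\ge\max(m,k+1)$, take $L=\min\{\max(m,k+1),\lceil N\rceil\}$ in (5). Then

$$N_L\le2N,\qquad N_L\lceil m/L\rceil\le2(m+N),\qquad N_L\lceil(k+1)/L\rceil\le2(k+N).$$

Write $T_1$ and $T_2$ for the two terms of (4). We obtain $S\le(\sqrt{2T_1}+\sqrt{40T_2})^2\le42T$. □

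## 6 Bounding the rate from below

We use one chain for each of $T_1$ and $T_2$. The first adapts an example of Qin and Hobert [12], and the second extends Baxendale's cycle [1].

Take constants as in Theorem 2.2, and put $h=1+\lfloor\kappa^{-1}\log K\rfloor$. Since $\lambda\ge1/2$ and $K\ge2$,

$$h\ge2,\qquad\lambda^{-(h-1)}\le K,\qquad N\le1+(1+1/\log2)h\le3h.$$

**Proposition 6.1** *There is a finite chain satisfying (M), (A) and (D), with $V\le K$, for which $\max_x\|P^n(x,\cdot)-\pi\|\ge e^{-32n/T_1}$ for all $n$.*

PROOF Let $\mathsf X=\{0,\dots,h-1,\partial\}$ and $\eta=2\varepsilon/\lceil m/h\rceil\le1/4$. The state $\partial$ is absorbing, and $x$ moves to $x-1$ for $1\le x<h$. From 0 the chain moves to $0$, $\partial$ and $h-1$ with probabilities $1/2$, $\eta$ and $1/2-\eta$.

Take $C=\{0,\partial\}$, $V(x)=\lambda^{-x}$ and $V(\partial)=1$. Then (D) holds for every $\ell$. Condition (A) holds for $k=0$, and hence for every $k$, because $P$ does not increase total variation.

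To avoid absorption for $m$ steps from 0, the chain must survive at least $\lceil m/h\rceil$ visits to 0. So $P^m(0,\partial)\ge1-e^{-2\varepsilon}\ge\varepsilon$, and (M) holds with $a_m=1$.

In $n$ steps there are at most $\lceil n/h\rceil$ departures from 0, and each leads to $\partial$ with probability $2\eta$. As $\pi$ is the point mass at $\partial$,

$$\|P^n(0,\cdot)-\pi\|\ge2(1-2\eta)^{\lceil n/h\rceil}\ge e^{-4\eta n/h}.$$

Finally $4\eta/h\le8\varepsilon/\max(m,h)\le32/T_1$. □

**Proposition 6.2** *There is a finite chain satisfying (M), (A) and (D), with $V\le K$, for which $\max_x\|P^n(x,\cdot)-\pi\|\ge e^{-31000n/T_2}$ for all $n$.*

PROOF Put

$$J=\max(1,\lfloor w/(2h)\rfloor),\qquad H=Jh,\qquad r=\lfloor k/h\rfloor+1,\qquad\eta=2\delta/r\le1/4.$$

Then $w+1\le4H$ and $N+w\le7H$. Let $\mathsf X=\mathbb Z/H\mathbb Z$, and let $C$ consist of the multiples of $h$. The chain moves from $x$ to $x-1$, except that at points of $C$ it pauses with probability $\eta$. Condition (D) holds with $V(x)=\lambda^{-(x\bmod h)}$.

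Start from $x\in C$. The chain makes no pause in $k$ steps with probability at least $(1-\eta)^r\ge3/4$. It makes exactly one pause in $k+1$ steps with probability at least $r\eta(1-\eta)^r\ge\delta$. In both cases it ends at $x-k$, so (A) holds.

If $J=1$, then $C$ is a single point and (M) is trivial. Otherwise $H\le w/2$. The expected number of pauses between times $m-w$ and $m$ is at most $w/4$. With probability at least $1/2$ the chain therefore makes at least $H$ moves in this period and visits every state. For uniform $a$ this gives

$$\sum_ja_jP^j(x,y)\ge\frac1{2(w+1)}\ge\frac1{8H},$$

which is (M) with $\nu$ uniform.

We next find an eigenvalue near the unit circle. Suppose that

$$z^{h-1}(z-\eta)=(1-\eta)e^{2\pi i/J}. \tag{13}$$

Set $F(0)=1$, and let $F(x-1)/F(x)$ equal $z$ off $C$ and $(z-\eta)/(1-\eta)$ on $C$. By (13) this defines a function on $\mathsf X$, and $PF=zF$.

For $\theta\in[0,\pi]$, the map $y\mapsto y^{h-1}|ye^{i\theta}-\eta|$ is strictly increasing on $[\eta,1]$. It is at most $2\eta^2<1-\eta$ at $y=\eta$, and at least $1-\eta$ at $y=1$. So it equals $1-\eta$ at a unique point $y(\theta)\in(\eta,1]$, which is continuous in $\theta$.

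The continuous function $(h-1)\theta+\arg(y(\theta)e^{i\theta}-\eta)$ vanishes at 0 and is at least $h\theta$. It therefore equals $2\pi/J$ for some $\theta\in(0,2\pi/H]$. Then $z=y(\theta)e^{i\theta}\ne1$ solves (13), and

$$|z|^{-2(h-1)}\le\frac{|e^{i\theta}-\eta|^2}{(1-\eta)^2}\le1+2\eta\theta^2.$$

Since $2(h-1)\ge h$ and $rh\ge\max(k,h)\ge(k+N)/4$,

$$\log\frac1{|z|}\le\frac{16\pi^2\delta}{rhH^2}\le\frac{31000}{T_2}.$$

As $z\ne1$ we have $\pi(F)=0$. At a point $x$ maximizing $|F|$ it follows that $\|P^n(x,\cdot)-\pi\|\ge|z|^n$. □

**Proof of Theorem 2.2:** One of $T_1,T_2$ is at least $T/2$, so the two propositions give (i).

For (ii), let $U=(K-1)(1-\lambda)/(1-\lambda^\ell)$ and let $p>0$ be small. On $\{0,1\}$ take $C=\{0\}$ and

$$P(0,1)=p,\qquad P(1,1)=\lambda-p/U,\qquad V(0)=1,\qquad V(1)=1+U/p.$$

Conditions (M) and (A) are immediate. Also $PV(1)=\lambda U/p\le\lambda V(1)$ and $P^j(0,1)\le p(1-\lambda^j)/(1-\lambda)$, which give (D). Taking $n=0$ in (2) shows that $R\ge\pi(\{1\})U/p$. As $p\downarrow0$ this tends to $(K-1)/(1-\lambda^\ell)\ge B/2$. □

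## 7 Bounding chains with an atom

Let $(P,V)$ satisfy (7). The supermartingale in Lemma 3.1 shows that $V\ge\inf_\alpha V$ everywhere. Dividing $V$ by this infimum can only increase the ratio in Theorem 2.3, so we may assume that $PV\le\lambda+b$ on $\alpha$. Since $P^2(\alpha,\cdot)\ge\delta P(\alpha,\cdot)$, our three conditions hold with

$$C=\alpha,\qquad m=k=\ell=1,\qquad w=0,\qquad\varepsilon=1,\qquad K=\max(2,\lambda+b). \tag{14}$$

Write $Q_j=P^j(\alpha,\cdot)$ for $j\ge1$, and set $Q_j=\pi$ for $j\le0$. Let $\tau$ be the length of an excursion from $\alpha$. Lemma 3.1 gives $\mathsf E[e^{\kappa(\tau-1)}]\le\lambda+b$.

Consider any sequence of such chains with $\lambda\uparrow1$; we suppress its index. Along a subsequence, $\kappa\tau$ converges in law, and with all moments, to a variable $Z\ge0$ satisfying

$$\mathsf E[e^Z]\le1+b,\qquad q:=\mathsf P(Z>0)\le1-\delta.$$

Until the proof of Theorem 2.3 we assume that $q>0$. Put $z=\mathsf E[Z\mid Z>0]$. The support of $Z$ contains a point $y$ in $(0,z]$, and Jensen's inequality gives

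$$0<y\le z\le\log(1+b/q). \tag{15}$$

Each fixed bounded neighbourhood of $y$ contains $O(1/\kappa)$ possible values of $\kappa\tau$, and its probability is eventually bounded away from zero. By a diagonal argument there are integers $h$ with

$$\kappa h\to y,\qquad\mathsf P(\tau=h)\ge\kappa^{3/2}.$$

We shall show that $h$ is an approximate period of $Q_n$.

We use the following decomposition. Let $E$ be a set of positive integers with $p=\mathsf P(\tau\in E)\in(0,1)$. For the chain started in $\alpha$, let $U$ be the time at which the $J$th excursion with length outside $E$ ends. Then

$$U=\xi_1+\dots+\xi_J+U'. \tag{16}$$

Here $U'$ is the total length of those $J$ excursions, and $\xi_i$ is the total length of the run of excursions with lengths in $E$ that precedes the $i$th of them. The terms of (16) are independent, and $\mathsf E[U]=J\mathsf E[\tau]/(1-p)$. By the strong Markov property,

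$$\|Q_n-\mathsf E[Q_{n-U}]\|\le2\mathsf P(U\ge n). \tag{17}$$

**Proposition 7.1** *Let $W$ be integer-valued random variables such that $\kappa W$ converges in law to a centred normal variable of variance $v>0$. Then for every $c>0$*

$$\limsup_{\lambda\uparrow1}\ \sup_{n\ge c\kappa^{-3}}\|\mathsf E[Q_{n-W}]-\pi\|\le\Theta(2\pi^2v/y^2).$$

PROOF First take $E=\{d\}$ in (16). Then $(\xi_1+\dots+\xi_J)/d$ has generating function

$$\Big(\frac{1-p}{1-p\zeta}\Big)^J=\exp\Big(J\sum_{i\ge1}\frac{p^i}{i}(\zeta^i-1)\Big).$$

It therefore has an independent Poisson summand $X$ of mean $Jp$. The laws of $X$ and $X+1$ are at distance $\mathsf E|X/(Jp)-1|\le(Jp)^{-1/2}$. From (17) and Markov's inequality,

$$\|Q_{n+jd}-Q_n\|\le\frac j{\sqrt{Jp}}+\frac{4J\mathsf E[\tau]}{(1-p)n},\qquad j\ge0. \tag{18}$$

We apply (18) twice, uniformly in $n\ge c\kappa^{-3}/2$. For $d=h$ we have $\kappa^{3/2}\le p\le1-\delta$, and the choice $J=\lceil\kappa^{-7/4}\rceil$ gives

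$$\|Q_{n+h}-Q_n\|\to0. \tag{19}$$

For $d=1$ we eventually have $\delta\le p\le1-q/2$. For fixed $u\in(0,1]$, the choice $J=\lceil u\kappa^{-2}\rceil$ gives

$$\max_{0\le j\le u/\kappa}\|Q_{n+j}-Q_n\|\le c'\sqrt u+o(1), \tag{20}$$

where $c'$ does not depend on $u$.

We also need to control time averages. For $|f|\le1$ let $\bar f=f-\pi(f)$ and $\hat f(x)=\mathsf E_x\sum_{j=1}^{\tau_\alpha}\bar f(\Phi_j)$. Since $\pi$ is the normalized occupation measure of an excursion, $\hat f$ vanishes on $\alpha$. Hence $\hat f=P\bar f+P\hat f$. Lorden's inequality [8] states that the expected time from any fixed instant to the next renewal is at most $\mathsf E[\tau^2]/\mathsf E[\tau]$. Thus for $1\le n<n'$

$$\Big|\sum_{j=n+1}^{n'}Q_j(\bar f)\Big|=|Q_n(\hat f)-Q_{n'}(\hat f)|\le\frac{4\mathsf E[\tau^2]}{\mathsf E[\tau]}=O(1/\kappa). \tag{21}$$

Now take any sequence of integers $n\ge c\kappa^{-3}$ and functions $|f|\le1$, and put

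$$\phi_\lambda(u)=Q_{n-\lfloor u/\kappa\rfloor}(f),\qquad u\in\mathbb R.$$

By (20) and the Arzelà–Ascoli argument, every subsequence has a further subsequence along which $\phi_\lambda$ converges locally uniformly to a continuous $\phi$, with $|\phi|\le1$, and $\pi(f)$ converges to some $\beta$.

By (19), $\phi$ has period $y$. By (21), the integrals $\int_0^u(\phi-\beta)$ are bounded in $u$, so $\beta$ is the mean of $\phi$ over a period. If $\mathcal N$ denotes the limit in law of $\kappa W$, then

$$\mathsf E[Q_{n-W}(f)]-\pi(f)=\mathsf E[\phi_\lambda(\kappa W)]-\pi(f)\ \longrightarrow\ \mathsf E[\phi(\mathcal N)]-\frac1y\int_0^y\phi.$$

The right side is at most $\Theta(2\pi^2v/y^2)$ in absolute value. □

It remains to extract a normal variable from the short excursions, and to treat the case $q=0$.

**Proof of Theorem 2.3:** Put $n'=\lceil\kappa^{-2}\rceil$. For $n>n'$, Lemma 3.1 gives

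$$\|P^n(x,\cdot)-\pi\|\le\|Q_{n-n'}-\pi\|+2V(x)\lambda^{n'}.$$

For the upper bound it is therefore enough to show that $\limsup\|Q_n-\pi\|\le\Theta(t)$ along subsequences as above, whenever $n\sim tT_*$.

If $q=0$, then $\mathsf E[\tau^3]=o(\kappa^{-3})$. Apply Proposition 4.1 with (14), $L=1$ and $G(j)=\mathsf P(\tau>j)$. Then $S_G=o(\kappa^{-3})$, so uniformly in $x$

$$\|P^{n-1}(x,\cdot)-\bar\nu_{n-3}\|\le o(1)+O(\kappa^2)\log V(x).$$

Integrate this against $Q_1$ and against $\pi$. Under each of them $V$ has mean $O(1/\kappa)$, so Jensen's inequality gives $\|Q_n-\pi\|\to0$.

Suppose now that $q>0$. Choose $\eta\to0$, with $\eta\ge\kappa$, so slowly that $p=\mathsf P(\kappa\tau\le\eta)\to1-q$. Fix $c\in(0,1/2)$, and use (16) with

$$E=\{j\ge1:\kappa j\le\eta\},\qquad J=\lfloor(1-2c)n\kappa/z\rfloor.$$

Then $U$ is a sum of $J$ independent identically distributed terms, with mean asymptotic to $z/\kappa$ and variance $O(\kappa^{-2})$. Hence $U/n\to1-2c$ in probability.

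Each $\xi_i$ is a geometric sum of copies of a variable $Y$ with $1\le Y\le\eta/\kappa$. Therefore

$$\mathrm{Var}(\xi_1)=\frac p{1-p}\mathrm{Var}(Y)+\frac p{(1-p)^2}\mathsf E[Y]^2\ge\max\Big\{\frac p{(1-p)^2},\ p\,\mathsf E[Y^2]\Big\}.$$

Since $p\to1-q\in(0,1)$, we also have $\kappa^2\mathrm{Var}(\xi_1)=O(\eta^2)$ and $\mathsf E[\xi_1^3]=O(\mathsf E[Y^3])=O(\eta/\kappa)\mathrm{Var}(\xi_1)$. Moreover

$$\liminf J\kappa^2\mathrm{Var}(\xi_1)\ge v:=(1-2c)\frac{t\Lambda}{2\pi^2}\,\frac{1-q}{q^2z}.$$

We may thus choose $J'\le J$ with $J'\kappa^2\mathrm{Var}(\xi_1)\to v$. Put

$$W=\xi_1+\dots+\xi_{J'}-\lfloor J'\mathsf E[\xi_1]\rfloor.$$

By Lyapunov's central limit theorem, $\kappa W$ is asymptotically centred normal with variance $v$.

The variable $U-W$ is independent of $W$, and it is at most $(1-c)n$ with probability tending to 1. Condition on it in (17) and apply Proposition 7.1. Using (15) and the definition of $\Lambda$, we get

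$$\limsup\|Q_n-\pi\|\le\Theta(2\pi^2v/y^2)\le\Theta((1-2c)t).$$

Letting $c\downarrow0$ proves the upper bound.

For the lower bound, let $q$ attain the maximum defining $\Lambda$. Let $h$ be the largest integer with $1-q+q\lambda^{-(h-1)}\le\lambda+b$, so that $\kappa h\to\log(1+b/q)$. On $\{0,\dots,h-1\}$, let the chain move from $x$ to $x-1$ modulo $h$, except that it pauses at $\alpha=\{0\}$ with probability $1-q$. Then (7) holds with $V(x)=\lambda^{-x}$.

Start the chain at 0, put $n=\lfloor tT_*\rfloor$, and let $D$ be the number of moves made by time $n$. Then

$$\{D\ge d\}=\{d+\xi_1+\dots+\xi_{\lceil d/h\rceil}\le n\},$$

where the pause lengths $\xi_i$ are independent and geometric, with mean $\mu=(1-q)/q$ and variance $(1-q)/q^2$.

Put $c_n=n/(1+\mu/h)$. For fixed $u$ and $d=\lceil c_n+uh\rceil$ we have

$$n-d-\mu\lceil d/h\rceil=-uh+O(1),\qquad\frac{\lceil d/h\rceil(1-q)}{q^2h^2}\to\frac t{2\pi^2}.$$

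By the central limit theorem, $(D-c_n)/h$ is asymptotically centred normal with variance $t/(2\pi^2)$.

Since $\Phi_n=-D$ modulo $h$, the image of $P^n(0,\cdot)$ under $x\mapsto(x+c_n)/h$ modulo 1 converges weakly to this normal law modulo 1. The invariant law $\pi$ has weights proportional to $1/q$ at 0 and to 1 elsewhere, so its image converges to the uniform law. Total variation is lower semicontinuous under weak convergence. Hence $\liminf\|P^n(0,\cdot)-\pi\|\ge\Theta(t)$, and $V(0)=1$. □

## 8 Bounding particular classes of chains

We conclude by checking (M) and (A) in four situations. We take $\ell=1$ throughout, so only one-step drift information is used.

**An atom.** Suppose that (1) holds with $C=\alpha$, and normalize $V$ as in Section 7, so that $K=\max(2,\lambda+b)$. If $P^j(\alpha,\alpha)$ and $P^{j+1}(\alpha,\alpha)$ are both at least $\delta$, then (A) holds with $k=j+1$, and

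$$S\le9(j+2)N^3/\delta.$$

The strongly aperiodic case is $j=0$. There the leading term of the bound in [10] is of order $\delta^{-3}[b/(1-\lambda)]^4$, whereas $N$ is logarithmic in $b$.

**A strongly aperiodic small set.** Suppose that $P(x,\cdot)\ge\varepsilon\nu$ on $C$ and $\varepsilon\nu(C)\ge\beta$. Then $P^2(x,\cdot)\ge\varepsilon\beta\nu$ on $C$. So (A) holds with $k=1$ and $\delta=\varepsilon\beta$, and

$$S\le18N^3/(\varepsilon\beta).$$

For fixed $\lambda$ and $K$ this gives $1-\rho$ of order at least $\varepsilon\beta$. The formula of [1, Theorem 1.1] gives $1-\rho=O(\varepsilon^3\beta)$ as $\varepsilon\downarrow0$.

**A chain that can stay in place.** Suppose that $P(x,\cdot)\ge\varepsilon\nu$ on $C$, and that at each point of $C$ the chain stays where it is with probability at least $\delta$. Such holding arises from rejection in Metropolis-type algorithms. Then $k=0$ and

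$$S\le6\,(N/\varepsilon+N^3/\delta).$$

When $\varepsilon\le\min(1/2,\delta/N^2)$ this is of order $N/\varepsilon$. That is the order obtained in [1, 6] for reversible chains with non-negative spectrum, and here neither assumption is needed.

**An atom reached in several steps.** As in [10, Theorem 2.4], suppose that $\sum_{j=1}^MP^j(x,\alpha)\ge\delta_C$ on $C$, and assume (D) and $P(\alpha,\alpha)\ge\delta_0$. Then (M) holds with

$$m=M+1,\qquad w=M-1,\qquad\varepsilon=\delta_C/M,\qquad\nu=P(\alpha,\cdot).$$

For $x\in C$, the measure $\omega=\sum_{j=1}^M\mathsf P_x(\tau_\alpha=j)\nu P^{M-j}$ has mass at least $\delta_C/M$. Since $\nu P\ge\delta_0\nu$, we have $P^{M+1}(x,\cdot)\ge\omega$ and $P^{M+2}(x,\cdot)\ge\delta_0\omega$. So (A) holds with $k=M+1$ and $\delta=\delta_0\delta_C/M$.

Thus $S$ grows polynomially in $M$ when the other constants are fixed. The corresponding bound on $(1-\rho)^{-1}$ in [10] grows faster than $e^{M^2}$.

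## References

[1] P. H. Baxendale. Renewal theory and computable convergence rates for geometrically ergodic Markov chains. *Ann. Appl. Probab.*, 15:700–738, 2005.

[2] W. Bednorz. The Kendall theorem and its application to the geometric ergodicity of Markov chains. *Applicationes Mathematicae*, 40:129–165, 2013.

[3] J. A. Fill. Eigenvalue bounds on convergence to stationarity for nonreversible Markov chains, with an application to the exclusion process. *Ann. Appl. Probab.*, 1:62–87, 1991.

[4] M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, pages 109–117. Birkhäuser, Basel, 2011.

[5] L. Hervé and J. Ledoux. Explicit bounds for spectral theory of geometrically ergodic Markov kernels and applications. *Bernoulli*, 30:581–609, 2024.

[6] D. C. Jerison. Quantitative convergence rates for reversible Markov chains via strong random times. arXiv:1908.06459, 2019.

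[7] A. Korepanov, Z. Kosloff and I. Melbourne. Explicit coupling argument for nonuniformly hyperbolic transformations. arXiv:1602.03795, 2016.

[8] G. Lorden. On excess over the boundary. *Ann. Math. Statist.*, 41:520–527, 1970.

[9] S. P. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability.* Springer-Verlag, London, 1993.

[10] S. P. Meyn and R. L. Tweedie. Computable bounds for geometric convergence rates of Markov chains. *Ann. Appl. Probab.*, 4:981–1011, 1994.

[11] D. Ornstein and L. Sucheston. An operator theorem on $L_1$ convergence to zero with applications to Markov kernels. *Ann. Math. Statist.*, 41:1631–1639, 1970.

[12] Q. Qin and J. P. Hobert. On the limitations of single-step drift and minorization in Markov chain convergence analysis. *Ann. Appl. Probab.*, 31:1633–1659, 2021.

[13] G. O. Roberts and J. S. Rosenthal. Shift-coupling and convergence rates of ergodic averages. *Stochastic Models*, 13:147–165, 1997.

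[14] J. S. Rosenthal. Minorization conditions and convergence rates for Markov chain Monte Carlo. *J. Amer. Statist. Assoc.*, 90:558–566, 1995.
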